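\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[proposition]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\bf When Cram\'er's theorem holds for sums of bounded stationary negatively associated random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_i,i\ge1\}$ be a bounded, centered, stationary sequence of negatively associated random variables, and let $S_n=X_1+\dots+X_n$. Shao's comparison theorem gives exponential upper bounds for the tails of $S_n$. We ask when their exponents are attained, and show that Cram\'er's theorem can fail. For every nondegenerate centered law with compact support, there is such a sequence with this marginal law and exponentially decaying covariances for which $n^{-1}\ln\PP(S_n\ge nx)$ has no limit for all $x$ in some interval. A nonincreasing bound $\bar r(n)$ on the absolute covariances guarantees the large deviation principle if and only if $\bar r(n)^{1/n}\to0$. We also prove a lower deviation inequality. If the asymptotic variance $\sigma^2$ is positive and the tails of the covariance series are $O(n^{-\beta})$, it gives $\ln\PP(S_n\ge\sigma x_n\sqrt n)\sim-x_n^2/2$ whenever $x_n\to\infty$ and $\limsup x_n^2/\ln n<2\beta$. The constant $2\beta$ is optimal. The optimal zone is found for stretched exponential decay as well.
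\end{abstract}

\section{Introduction}

Following Joag-Dev and Proschan \cite{JP}, random variables $X_1,\dots,X_n$ are called negatively associated (NA) when
\[
\Cov\big(f(X_i,i\in I),\,g(X_j,j\in J)\big)\le0
\]
for all disjoint $I,J\subset\{1,\dots,n\}$ and all bounded, coordinatewise nondecreasing $f$ and $g$. An infinite sequence is NA when all its finite subfamilies are. Nondecreasing functions of disjoint groups of NA variables are again NA.

Much of the classical theory of sums is known to survive under this condition. Newman \cite{Newman} proved the central limit theorem for stationary NA sequences with finite variance; Matu\l a \cite{Matula} obtained the strong law; Shao and Su \cite{ShaoSu} proved the law of the iterated logarithm. None of these results needs a rate of decay of the covariances. Shao \cite{Shao} compared NA sums with independent sums, and Zhang \cite{Zhang} used this comparison to derive inequalities of Fuk--Nagaev, Bernstein and Rio type.

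Those inequalities are all upper bounds. Exact exponents have been studied under other kinds of dependence. For positively associated stationary sequences, $n^{-1}\ln\PP(S_n\ge nx)$ always has a limit, by superadditivity (cf.\ Lebowitz and Schonmann \cite{LS}); see Henriques and Oliveira \cite{HO} and Sreehari \cite{Sree} for large and moderate deviations in that setting. Bryc \cite{Bryc} and Bryc and Dembo \cite{BD} proved large deviation principles under superexponential mixing rates, and mixing counterexamples appear in \cite{OP,BD}. Merlev\`ede, Peligrad and Rio \cite{MPR} treated moderate deviations under geometric mixing; see also Tsirelson \cite{Tsi} and Jirak \cite{Jirak} on the zones in which they hold. To our knowledge, no NA sequence violating Cram\'er's theorem has been given before.

This paper asks when the upper bounds for NA sums have the true exponent. Throughout, $\{X_i\}$ is a bounded, centered, strictly stationary NA sequence, and
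\[
S_n=\sum_{i=1}^nX_i,\qquad r(n)=|\Cov(X_1,X_{n+1})|,\qquad u(n)=\sum_{k\ge n}r(k).
\]
All covariances are nonpositive, so $u(1)<\infty$ and $\E S_n^2/n\to\sigma^2:=\E X_1^2-2u(1)\ge0$. Shao's theorem \cite{Shao} states that, for NA variables $Y_1,\dots,Y_n$ and independent $Y_1^*,\dots,Y_n^*$ with the same marginals,
\begin{equation}\label{shao}
\E f(Y_1+\dots+Y_n)\le\E f(Y_1^*+\dots+Y_n^*)\qquad\text{for every convex }f
\end{equation}
for which the right side exists. Applied to block sums, it shows that $\ln\E e^{\theta S_n}$ is subadditive in $n$. Hence
\[
\Lambda(\theta)=\lim_{n\to\infty}\frac1n\ln\E e^{\theta S_n}
\]
exists for every real $\theta$. With $\Lambda^*(x)=\sup_\theta\{\theta x-\Lambda(\theta)\}$, Markov's inequality gives
\begin{equation}\label{upper}
\limsup_{n\to\infty}\frac1n\ln\PP(S_n\ge nx)\le-\Lambda^*(x),\qquad x>0 .
\end{equation}

We show that the sequence on the left of (\ref{upper}) need not converge, even for two-valued symmetric variables with exponentially decaying covariances (Proposition \ref{fail}). Among nonincreasing bounds on $r(n)$, superexponential decay is exactly what guarantees a large deviation principle, and the rate function is then $\Lambda^*$ (Proposition \ref{iff}). When $\sigma>0$, we next study the relation
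\begin{equation}\label{md}
\ln\PP(S_n\ge\sigma x_n\sqrt n)\sim-\frac{x_n^2}{2},\qquad\text{where } x_n\to\infty\text{ and }x_n=o(\sqrt n).
\end{equation}
It holds in a zone given explicitly by $u$ (Propositions \ref{low} and \ref{mdp}). This zone is optimal for polynomial and for stretched exponential decay, and without a decay rate (\ref{md}) can fail for any given $x_n$ (Proposition \ref{sharp}). For exponential decay we prove (\ref{md}) when $x_n^2=o(n/\ln n)$; the rest of that case is left open.

Both counterexamples come from one construction. From each term of a Gaussian white noise we subtract a nonlinear feedback, computed from averages over past windows of many different lengths. Lemma \ref{feed} shows that the result is NA. The feedback is rarely active, so the covariances are small, but it is switched on during a large deviation.

\section{Large and moderate deviations}

We begin with two lemmas. The first is a known covariance inequality (see \cite{Newman,BS}).

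\begin{lemma}\label{cov}
Let $I$ and $J$ be finite sets with $\min J-\max I\ge d\ge1$, and let $f$ and $g$ be $L$-Lipschitz in each coordinate. Then
\[
\big|\Cov\big(f(X_i,i\in I),g(X_j,j\in J)\big)\big|\le L^2|I|\,u(d).
\]
\end{lemma}

\begin{proof}
Put $F=L\sum_IX_i$ and $F'=L\sum_JX_j$. The functions $F\pm f$ and $F'\pm g$ are nondecreasing. Adding the NA inequalities for the pairs $(F+f,F'\pm g)$ and $(F-f,F'\mp g)$ gives $\pm\Cov(f,g)\le-\Cov(F,F')\le L^2|I|u(d)$.
\end{proof}

In what follows, $\zeta$ is a standard normal variable, $\Phi$ is its distribution function, and $\{U_i,V_i,i\in\mathbb Z\}$ are independent copies of $\zeta$. For any sequence $y$ and any integer $t\ge1$, write
\[
A_ty_i=\frac{y_{i-1}+\dots+y_{i-t}}{t}.
\]
We use the standard covariance identity for Lipschitz functions of a standard normal vector $N$, where $N'$ is an independent copy of $N$:
\begin{equation}\label{gauss}
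\Cov(F(N),F'(N))=\int_0^1\E\big\langle\nabla F(N),\nabla F'(sN+\sqrt{1-s^2}N')\big\rangle\,ds .
\end{equation}
Interpolation of this kind is the classical way to prove association properties of normal vectors; see \cite{JPP,JP}.

\begin{lemma}\label{feed}
Let $\Gamma_i$ be the family consisting of $U_i$, $V_i$, $U_i-A_tU_i$ and $V_i-A_tV_i$ for $t\ge1$. Suppose that $Z_i=\lim_k\Psi_k(\Gamma_i)$ a.s., where each $\Psi_k$ is a nondecreasing Lipschitz function of finitely many coordinates. Then $\{g(Z_i)\}$ is stationary and NA for every nondecreasing $g$.
\end{lemma}

\begin{proof}
Let $i<j$ and put $\alpha=t^{-1}\ind_{\{j-i\le t\}}$. The variable $U_j$ is independent of $\Gamma_i$, and $\Cov(U_i,A_tU_j)=\alpha$. The windows of $A_sU_i$ and $A_tU_j$ have at most $s$ common points, and they have none if $j-i>t$. Hence $\Cov(A_sU_i,A_tU_j)\le\alpha$, so that
\[
\Cov(U_i,U_j-A_tU_j)\le0,\qquad \Cov(U_i-A_sU_i,U_j-A_tU_j)\le0 .
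\]
The same holds for $V$. Thus every coordinate of $\Gamma_i$ is nonpositively correlated with every coordinate of $\Gamma_j$ when $i\ne j$.

Let $I$ and $J$ be disjoint. Take smooth nondecreasing Lipschitz functions of finitely many coordinates of $(\Gamma_i)_{i\in I}$ and of $(\Gamma_j)_{j\in J}$. The integrand in (\ref{gauss}) is then a sum of these cross-covariances multiplied by nonnegative derivatives, so it is nonpositive. Mollification removes the smoothness assumption. Letting $k\to\infty$, we obtain the NA inequality for $\{Z_i\}$ and bounded nondecreasing Lipschitz test functions. Such test functions suffice \cite[Chapter 1]{BS}.
\end{proof}

We also use the following consequence of H\"older's inequality. If $Y_1,\dots,Y_n$ are identically distributed, and those whose indices lie in any one residue class modulo $s$ are independent, then
\begin{equation}\label{holder}
\E e^{Y_1+\dots+Y_n}\le\big(\E e^{sY_1}\big)^{n/s}.
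\end{equation}

\subsection{Failure of Cram\'er's theorem}

In the next proposition the exponential rate of $\PP(S_n\ge nx)$ takes different values along two sequences of times.

\begin{proposition}\label{fail}
Let $\mu$ be a centered law with compact support which is not a point mass. There are constants $\delta,C,t_*>0$ and $0<\beta_1<\beta_2$, and an interval $\mathcal I\subset(0,\infty)$ of positive length, with the following property. Let $t_1,t_2,\dots$ be multiples of $4$ with $t_1\ge t_*$ and $t_{k+1}\ge4kt_k$. Then there is a stationary NA sequence with marginal law $\mu$ such that
\begin{equation}\label{decay}
r(j)\le C\sum_{k:\,t_k\ge j}e^{-2\delta^2t_k},\qquad j\ge1,
\end{equation}
and, for every $x\in\mathcal I$,
\begin{align}
\limsup_{k\to\infty}\frac1n\ln\PP(S_n\ge nx)&\le-\beta_2\qquad\text{along }n=2t_k,\label{slow}\\
\liminf_{k\to\infty}\frac1n\ln\PP(S_n\ge nx)&\ge-\beta_1\qquad\text{along }n=t_k/2.\label{fast}
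\end{align}
In particular, the covariances decay exponentially, and $S_n/n$ satisfies no large deviation principle at speed $n$.
\end{proposition}

\begin{remark}
Some comments on Proposition \ref{fail} are in order.
\begin{itemize}
\item[1.] A large deviation principle, with any rate function, would imply
\[
\limsup_n\frac1n\ln\PP(S_n\ge nx')\le\liminf_n\frac1n\ln\PP(S_n\ge nx)\qquad\text{for }x<x'.
\]
This is incompatible with (\ref{slow}) and (\ref{fast}), which explains the last assertion.
\item[2.] One may take $\PP(X_i=1)=\PP(X_i=-1)=1/2$. By (\ref{decay}), $\sigma>0$ when $t_1$ is large. The example then obeys the central limit theorem and the law of the iterated logarithm, as well as the upper bounds that follow from (\ref{shao}).
\item[3.] The idea is as follows. There are two tilts of the noise which escape the feedback. The cheapest way to reach the level $x$ is to use each of them for half of the time. A window that sees both tilts switches the feedback on. At $n=t_k/2$ every window is either too short or too long to do so, while at $n=2t_k$ the window of length $t_k$ does.
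\end{itemize}
\end{remark}

\begin{proof}
Let $g$ be a bounded nondecreasing function such that $g(\zeta)$ has law $\mu$. Then $\E[\zeta g(\zeta)]>0$, and after rescaling $\mu$ we may assume that $\E[\zeta g(\zeta)]=5$. Put
\[
W_i=\frac{4U_i+3V_i}{5},\qquad g(W_i)=5W_i+bR_i,\qquad \xi_i=(U_i,V_i,R_i),
\]
where $b>0$ is chosen so that $\E R_i^2=1$. The variable $R_i$ is uncorrelated with $W_i$ and independent of $3U_i-4V_i$. So the $\xi_i$ are i.i.d., centered and sub-Gaussian, with identity covariance matrix. Moreover
\[
g(W_i)=\langle a,\xi_i\rangle,\qquad a=(4,3,b).
\]
Below, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\mu$. We take $\delta$ small in terms of $\mu$, then $t_*\ge\delta^{-4}$ large in terms of $\mu$ and $\delta$, and finally let $k\to\infty$.

\medskip
\emph{Step 1. A deterministic inequality.} For $y\in\mathbb R^3$, define
\[
h(y)=\min\{4(y_1-2)^+,\ 3(y_2-1)^+,\ 3\},
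\]
and put
\[
v'=(2,3,b),\qquad v''=(4,1,b),\qquad \rho=15+b^2,\qquad x_*=18+b^2 .
\]
The function $h$ is $4$-Lipschitz and vanishes at $v'$ and $v''$. Also
\begin{equation}\label{phases}
|v'|^2=\rho-2,\quad |v''|^2=\rho+2,\quad \langle a,v'\rangle=x_*-1,\quad\langle a,v''\rangle=x_*+1 .
\end{equation}
The function $\frac12|y-a|^2+4(y_1-2)^+$ is $1$-strongly convex, with minimum $2$ at $v'$. The function $\frac12|y-a|^2+3(y_2-1)^+$ is $1$-strongly convex, with minimum $2$ at $v''$. Finally, $\frac12|y-a|^2+3\ge2+\frac18|y-v'|^2$. Since $2-\frac12|a|^2=\frac\rho2-x_*$, we get
\begin{equation}\label{wells}
\tfrac12|y|^2-\langle a,y\rangle+h(y)\ge\tfrac\rho2-x_*+\tfrac18\operatorname{dist}(y,\{v',v''\})^2 .
\end{equation}

For $n=2t$ and $w=(w_1,\dots,w_n)\in(\mathbb R^3)^n$, write $\|w\|_p^p=n^{-1}\sum_i|w_i|^p$ and
\[
\Theta(w)=\frac1n\sum_{i=1}^n\big(\langle a,w_i\rangle-h(w_i)\big)-\Delta(w),\qquad
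\Delta(w)=\frac1n\sum_{i=t+1}^n\big(h(A_tw_i)-h(w_i)\big)^+ .
\]
Note that $|\Theta(w)-\Theta(w')|\le C\|w-w'\|_1$. We claim that there is $\eta\in(0,1)$, depending only on $b$, such that
\begin{equation}\label{det}
t\ge1/\eta\ \text{ and }\ \|w\|_2^2\le\rho+\eta\quad\Longrightarrow\quad\Theta(w)\le x_*-\eta .
\end{equation}

If not, there is a sequence of $w$'s with $t\to\infty$, $\|w\|_2^2\le\rho+o(1)$ and $\Theta(w)\ge x_*-o(1)$. Let $\hat w_i$ be a point of $\{v',v''\}$ nearest to $w_i$. Averaging (\ref{wells}) gives
\[
\tfrac18\|w-\hat w\|_2^2+\Delta(w)\le\tfrac12\|w\|_2^2-\Theta(w)-\tfrac\rho2+x_*\le o(1).
\]
Let $\lambda$ be the proportion of indices with $\hat w_i=v''$. By (\ref{phases}), the bound on $\|w\|_2$ gives $\lambda\le\frac12+o(1)$, and the bound on $\Theta(w)$ gives $\lambda\ge\frac12-o(1)$.

For $t+1\le i\le2t+1$, let $\lambda_i$ be the same proportion among the indices $i-t,\dots,i-1$. Then $\lambda_{t+1}+\lambda_{2t+1}=2\lambda$ and $|\lambda_{i+1}-\lambda_i|\le1/t$. So some $\lambda_i$ equals $\frac12+o(1)$, and eventually $\lambda_i\in[\frac14,\frac34]$ for at least $t/5$ indices $i\in(t,2t]$. For these indices,
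\[
h(A_t\hat w_i)=\min\{8\lambda_i,\ 6(1-\lambda_i),\ 3\}\ge\tfrac32 .
\]
Since $h(\hat w_i)=0$, we have $\Delta(\hat w)\ge3/20$. But $|\Delta(w)-\Delta(\hat w)|\le C\|w-\hat w\|_1\to0$ and $\Delta(w)\to0$. This contradiction proves (\ref{det}).

\medskip
\emph{Step 2. The sequence.} Define
\[
h_i=\sup_{k\ge1}h(A_{t_k}\xi_i/\delta),\qquad Z_i=W_i-\frac{\delta h_i}{5}.
\]
Then
\begin{align*}
5Z_i=\inf_k\max\big\{&4\min(U_i,\,U_i-A_{t_k}U_i+2\delta)+3V_i,\\
&4U_i+3\min(V_i,\,V_i-A_{t_k}V_i+\delta),\quad 4U_i+3V_i-3\delta\big\},
\end{align*}
so Lemma \ref{feed} applies. The variable $h_i\in[0,3]$ is measurable with respect to $\mathcal F_{i-1}=\sigma(U_l,V_l,\ l\le i-1)$. Hence $Z_i$ has the continuous distribution function $\Phi\circ\psi$, where
\[
\psi(z)=\Phi^{-1}\big(\E\,\Phi(z+\delta h_0/5)\big)\in[z,z+\delta].
\]
Set $X_i=g(\psi(Z_i))$. This sequence is stationary and NA, with marginal law $\mu$.

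For $j\ge1$, define $X_j'$ like $X_j$, with the same $\psi$, but keeping in $h_j$ only the windows with $t_k<j$ (with $h_j=0$ if there are none). Then $X_j'$ is independent of $X_0$. Moreover $X_j'=X_j$ unless $A_{t_k}U_j>2\delta$ for some $t_k\ge j$. Since $\PP(A_tU_j>2\delta)\le e^{-2\delta^2t}$, this proves (\ref{decay}). In the same way, $\PP(h_0>0)\le\sum_ke^{-2\delta^2t_k}$.

\medskip
\emph{Step 3. Linearization.} The function $q(s)=\E g(\zeta-s)$ has bounded first and second derivatives, with $q(0)=0$ and $q'(0)=-5$. Choose $L_0$ with $\PP(|\zeta|>L_0-1)\le\delta^2$. We have $\Phi(\psi(z))\le\Phi(z)+\PP(h_0>0)$. So for $t_*$ large, $\psi(z)\le z+\delta^2$ on $[-L_0,L_0]$. It follows that
\[
q(s)\le\E g(\psi(\zeta-s))\le q(s-\delta^2)+C\delta^2,\qquad0\le s\le\delta,
\]
and therefore
\[
\E[X_i-g(W_i)\mid\mathcal F_{i-1}]=-\delta h_i+O(\delta^2).
\]
Also $|X_i-g(W_i)|\le g(W_i+\delta)-g(W_i-\delta)$. Thus $X_i-g(W_i)$ is bounded by $C$, and its conditional second moment is at most $C\delta$.

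Freedman's inequality \cite{Freedman} states that a martingale starting from $0$, with increments bounded by $K$ and sum of conditional variances at most $v$, exceeds $y$ with probability at most $\exp\{-y^2/(2v+2Ky)\}$. For small $\delta$ it gives
\begin{equation}\label{lin}
\PP\Big(|S_n-T_n|>\frac{\eta n\delta}{10}\Big)\le2e^{-cn\delta},\qquad\text{where }T_n=\sum_{i=1}^n\big(\langle a,\xi_i\rangle-\delta h_i\big).
\end{equation}
The exponent here is of order $n\delta$, whereas the exponents of interest below are of order $n\delta^2$.

\medskip
\emph{Step 4. Proof of (\ref{slow}).} Let $s=t_1$, $t=t_k$, $n=2t$ and $w_i=A_s\xi_i/\delta$. Over any subinterval of $\{1,\dots,n\}$, the sums of $\delta w_i$ and of $\xi_i$ differ by at most $2s\max_{-s<l\le n}|\xi_l|$. This maximum exceeds $n^{2/3}$ with superexponentially small probability. When it does not, the inequality $h_i\ge\max\{h(w_i),h(A_t\xi_i/\delta)\}$ yields
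\begin{equation}\label{TTheta}
\frac{T_n}{n\delta}\le\Theta(w)+o(1),
\end{equation}
where the $o(1)$ is deterministic.

Let $L\ge4$. Let $\mathcal N$ be a finite $\sqrt{\eta/2}$-net of the ball $\{|f|\le L\}\subset\mathbb R^3$ which contains $0$, and put
\[
\chi(y)=\max_{f\in\mathcal N}\big\{\langle f,y\rangle-\tfrac12|f|^2\big\}\ge0 .
\]
Then $\chi(y)\ge\frac12|y|^2-\frac\eta4$ for $|y|\le L$, and $\chi(y)\ge L|y|/4$ for $|y|>L$. Consider the event
\[
\Omega_n=\Big\{\frac1n\sum_{i=1}^n\chi(w_i)\le\frac\rho2+\frac\eta4\Big\}.
\]
On $\Omega_n$, the truncated sequence $w_i'=w_i\ind_{\{|w_i|\le L\}}$ satisfies $\|w'\|_2^2\le\rho+\eta$ and $\|w-w'\|_1\le(2\rho+1)/L$. Fix $L$ large, depending only on $\mu$. Then (\ref{det}) gives $\Theta(w)\le x_*-3\eta/4$ on $\Omega_n$.

For $f\in\mathcal N$ we have $\ln\E e^{\delta\langle f,\xi_1\rangle}\le\frac12\delta^2|f|^2+C\delta^3$. Since $s\delta^3\ge1$,
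\[
\E e^{s\delta^2\chi(w_1)}\le\sum_{f\in\mathcal N}e^{-s\delta^2|f|^2/2}\big(\E e^{\delta\langle f,\xi_1\rangle}\big)^s\le e^{Cs\delta^3}.
\]
By (\ref{holder}) and Markov's inequality,
\[
\PP(\Omega_n^c)\le\exp\big\{-n\delta^2\big(\tfrac\rho2+\tfrac\eta4-C\delta\big)\big\}.
\]
Together with (\ref{lin}) and (\ref{TTheta}), this proves (\ref{slow}) for all $x\ge\delta(x_*-\eta/2)$, with $\beta_2=\delta^2(\rho/2+\eta/8)$, once $\delta$ is small.

\medskip
\emph{Step 5. Proof of (\ref{fast}).} Let $n=t_k/2$. Put $v_i=v'$ for $1\le i\le n/2$ and $v_i=v''$ for $n/2<i\le n$. Let $\tilde\PP$ have density
\[
\mathcal D=\prod_{i=1}^n\frac{e^{\delta\langle v_i,\xi_i\rangle}}{\E e^{\delta\langle v_i,\xi_i\rangle}}
\]
with respect to $\PP$. Under $\tilde\PP$ the $\xi_i$ are independent, with bounded variances. Their means are $\delta v_i+O(\delta^2)$ for $1\le i\le n$, and $0$ for $i\le0$. By (\ref{phases}) and Chebyshev's inequality, with $\tilde\PP$-probability tending to $1$,
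\begin{equation}\label{tilt}
\sum_{i=1}^n\langle a,\xi_i\rangle\ge n\delta(x_*-C\delta),\qquad\ln\mathcal D\le n\delta^2\big(\tfrac\rho2+C\delta\big).
\end{equation}

Let $1\le i\le n$ with $i\notin(n/2,\,n/2+t_{k-1}]$, and let $l\ge1$.
\begin{itemize}
\item If $i\le n/2$, then $\tilde\E A_{t_l}U_i\le2\delta+C\delta^2$.
\item If $l\ge k$, the same bound holds, because $t_l\ge2n$ and the first coordinate of each $v_j$ is at most $4$.
\item Otherwise the window lies in $(n/2,n]$, and $\tilde\E A_{t_l}V_i\le\delta+C\delta^2$.
\end{itemize}
In every case $h(\tilde\E A_{t_l}\xi_i/\delta)\le C\delta$. Since $h$ is Lipschitz and $t_1\ge\delta^{-4}$,
\[
\tilde\E h_i\le C\delta+\frac C\delta\sum_{l\ge1}t_l^{-1/2}\le C\delta .
\]
There are at most $t_{k-1}=o(n)$ other indices, and $h_i\le3$. By Markov's inequality, for large $k$ we have $\sum_{i\le n}h_i\le Cn\delta$ with $\tilde\PP$-probability at least $1/2$. Combining this with (\ref{tilt}),
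\[
\PP\big(T_n\ge n\delta(x_*-C\delta)\big)\ge\tfrac13\exp\big\{-n\delta^2\big(\tfrac\rho2+C\delta\big)\big\}.
\]
By (\ref{lin}), for small $\delta$ this proves (\ref{fast}) for all $x\le\delta(x_*-\eta/4)$, with $\beta_1=\delta^2(\rho/2+\eta/16)$. It remains to take $\mathcal I=[\delta(x_*-\eta/2),\,\delta(x_*-\eta/4)]$.
\end{proof}

\subsection{The exact covariance condition}

The freedom in the choice of the $t_k$ turns the last example into a criterion.

\begin{proposition}\label{iff}
Let $\bar r(n)$ be a nonincreasing sequence of nonnegative numbers. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\bar r(n)^{1/n}\to0$.
\item[(b)] For every bounded, centered, stationary NA sequence with $r(n)\le\bar r(n)$ for all $n$, the means $S_n/n$ satisfy a large deviation principle at speed $n$.
\end{itemize}
Under (a), the rate function is $\Lambda^*$.
\end{proposition}

\begin{remark}
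The new part is that (b) implies (a). The converse follows the blocking scheme of \cite{Bryc,BD,HO}. The criterion of Bryc and Dembo \cite{BD} requires a mixing rate of order $\exp\{-n(\ln n)^{1+\varepsilon}\}$. No logarithmic factor is needed here, because (\ref{shao}) already provides the limit $\Lambda$.
\end{remark}

\begin{proof}
Assume (a), so that $u(n)^{1/n}\to0$. The upper bound for closed sets, with rate $\Lambda^*$, is part of the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}. For the lower bound, put
\[
\mathcal J(x)=-\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac1n\ln\PP(|S_n/n-x|<\varepsilon).
\]
This function is lower semicontinuous, $\mathcal J\ge\Lambda^*\ge0$, and $\mathcal J(0)=0$. It suffices to show that $\mathcal J=\Lambda^*$.

Let $\mathcal J(x)$ and $\mathcal J(y)$ be finite, and let $m=\lfloor(1-\varepsilon)n/2\rfloor$. Apply Lemma \ref{cov} to the first $m$ and the last $m$ of $X_1,\dots,X_n$. As test functions, take $[0,1]$-valued $\varepsilon^{-1}$-Lipschitz functions of the two averages, equal to $1$ within distance $\varepsilon$ of $x$ (respectively $y$), and to $0$ beyond distance $2\varepsilon$. Since the variables are bounded, for some $C$ independent of $\varepsilon$ and all large $n$,
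\begin{align*}
\PP\Big(\Big|\frac{S_n}n-\frac{x+y}2\Big|<C\varepsilon\Big)
\ge\PP\Big(\Big|\frac{S_m}m-x\Big|<\varepsilon\Big)\,\PP\Big(\Big|\frac{S_m}m-y\Big|<\varepsilon\Big)-\frac{u(\lceil\varepsilon n\rceil)}{\varepsilon^2m}.
\end{align*}
The last term is superexponentially small. Hence $\mathcal J$ is midpoint convex and, being lower semicontinuous, convex.

Suppose that $\Lambda$ is differentiable at $\theta$, and let $x=\Lambda'(\theta)$. Under the law with density $e^{\theta S_n}/\E e^{\theta S_n}$, Chernoff's bound shows that $S_n/n\to x$ in probability. Therefore $\mathcal J(x)\le\theta x-\Lambda(\theta)$. So the Legendre transform satisfies $\mathcal J^*\ge\Lambda$ on a dense set, while $0\le\mathcal J^*\le\Lambda$ everywhere. Both functions are finite and convex, hence continuous, and so they are equal. Thus $\mathcal J=\mathcal J^{**}=\Lambda^*$.

Now suppose that (a) fails. There is $K>0$ such that $\bar r(\tau)\ge e^{-K\tau}$ for infinitely many $\tau$. Fix $\mu$ and $\delta$ as in Proposition \ref{fail}, and a multiple $m$ of $4$ with $2\delta^2m\ge K+1$. Choose such integers $\tau_k$ growing so fast that the proposition applies with $t_k=m\tau_k$. The block sums $Y_j=S_{jm}-S_{(j-1)m}$ of the resulting sequence are bounded, centered, stationary and NA. By (\ref{decay}),
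\[
|\Cov(Y_1,Y_{j+1})|\le Cm^2\sum_{k:\,\tau_k\ge j}e^{-\tau_k}\bar r(\tau_k)\le Cm^2\,\bar r(j).
\]
A small multiple of $\{Y_j\}$ therefore satisfies the covariance bound in (b). Since $S_n-S_{m\lfloor n/m\rfloor}$ is bounded, a large deviation principle for its means would imply one for $S_n/n$. So (b) fails.
\end{proof}

\subsection{A Kolmogorov type lower inequality}

For $s>0$, let
\[
G(s)=\min\{d\ge1:\ u(d)\le e^{-s}\}.
\]
This is a nondecreasing function. The next inequality turns one lower bound on a short block into a lower bound far out in the tail.

\begin{proposition}\label{low}
Assume that $|X_i|\le1$. Let $m,J\ge1$ be integers and $N=2^J$. Let $y\in\mathbb R$ and $s>0$ satisfy $\PP(S_m\ge y)\ge3e^{-s}$. Then, for every
\[
n\ge Nm+\sum_{j=1}^J2^{J-j}G(2^js),
\]
we have
\begin{equation}\label{kolm}
\PP\Big(S_n\ge N(y-\sqrt m)-\sqrt{2Ns(n-Nm)}\Big)\ge e^{-Ns}.
\end{equation}
\end{proposition}

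\begin{remark}
The Cantor-like arrangement of the blocks in the proof is taken from Merlev\`ede, Peligrad and Rio \cite{MPR}, who applied it to Laplace transforms. We apply it to probabilities and adapt each gap to the probability at stake. All the gaps are then filled at once by means of (\ref{shao}).
\end{remark}

\begin{proof}
Let $K_0=\{1,\dots,m\}$, and let $K_j$ be the union of $K_{j-1}$ and its translate by $\max K_{j-1}+G(2^js)$. Then $K_j$ consists of $2^j$ blocks of length $m$, and $K_J\subset\{1,\dots,n\}$. Let $\varphi$ equal $0$ on $(-\infty,y-\sqrt m]$, equal $1$ on $[y,\infty)$, and be linear in between. Put
\[
a_j=\E\prod_{B}\varphi\Big(\sum_{i\in B}X_i\Big),
\]
where $B$ runs over the blocks of $K_j$. The product is $m^{-1/2}$-Lipschitz in each coordinate, so Lemma \ref{cov} and stationarity give
\[
a_j\ge a_{j-1}^2-2^{j-1}e^{-2^js}.
\]
We have $a_0\ge3e^{-s}$, and $9\cdot4^{j-1}-2^{j-1}\ge3\cdot2^j$ for $j\ge1$. By induction, $a_j\ge3\cdot2^je^{-2^js}$. Hence $\sum_{i\in K_J}X_i\ge N(y-\sqrt m)$ with probability at least $2e^{-Ns}$.

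By (\ref{shao}) and Hoeffding's lemma, the sum of the other $n-Nm$ variables is below $-\sqrt{2Ns(n-Nm)}$ with probability at most $e^{-Ns}$. This gives (\ref{kolm}).
\end{proof}

\subsection{Moderate deviations}

Inequality (\ref{kolm}) matches the upper bound in the following zone.

\begin{proposition}\label{mdp}
Assume that $\sigma>0$. Let $x_n\to\infty$, and suppose that for some $\kappa>0$,
\begin{equation}\label{zone}
x_n^2\int_1^{(1+\kappa)x_n^2/2}\frac{G(s)}{s^2}\,ds=o(n).
\end{equation}
Then (\ref{md}) holds.
\end{proposition}

\begin{remark}\label{cases}
Condition (\ref{zone}) holds in each of the following cases.
\begin{itemize}
\item[1.] $u(n)=O(e^{-\ell(n)})$ and $\limsup x_n^2/\ell(n)<2$, where $\ell$ is nondecreasing, slowly varying and unbounded. This includes $u(n)=O(n^{-\beta})$ with $\limsup x_n^2/\ln n<2\beta$.

To see this, absorb the constant into $\ell$, and choose $\kappa$ so that $v_n=(1+\kappa)x_n^2/2$ satisfies $\limsup v_n/\ell(n)<1$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, there is $d_0$ such that, for each $\varepsilon>0$ and all large $n$,
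\[
\ell(d)\ge v_n\big(d/(\varepsilon n)\big)^{1/2},\qquad d_0\le d\le\varepsilon n .
\]
Hence $G(s)\le d_0+1+\varepsilon n(s/v_n)^2$ for $s\le v_n$. The left side of (\ref{zone}) is then at most $2(d_0+1)v_n+2\varepsilon n$.
\item[2.] $u(n)=O(e^{-cn^\gamma})$ with $c>0$ and $0<\gamma<1$, and $x_n^2=o(n^\gamma)$. Here $G(s)=O(s^{1/\gamma})$.
\item[3.] $u(n)=O(e^{-cn})$ with $c>0$, and $x_n^2=o(n/\ln n)$. Here $G(s)=O(s)$.
\item[4.] $u(n)=O(\exp\{-n(\ln n)^{1+\varepsilon}\})$ with $\varepsilon>0$, and $x_n^2=o(n)$. Here the integral stays bounded.
\end{itemize}
\end{remark}

\begin{proof}
Dividing the variables by a constant larger than $1$ preserves (\ref{zone}), so we may assume that $|X_i|\le1$. Since $G\ge1$, condition (\ref{zone}) implies $x_n^2=o(n)$.

For the upper bound, fix $m$ and let $\theta=x_n/(\sigma\sqrt n)\to0$. Applying (\ref{shao}) to blocks of length $m$, we get
\[
\ln\E e^{\theta S_n}\le\frac nm\ln\E e^{\theta S_m}+m\theta=\Big(\frac{\E S_m^2}{2m\sigma^2}+o(1)\Big)x_n^2 .
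\]
Use Markov's inequality and let $m\to\infty$. This gives
\[
\limsup_nx_n^{-2}\ln\PP(S_n\ge\sigma x_n\sqrt n)\le-\tfrac12 .
\]

For the lower bound, put $x=\sigma x_n/(\sigma-5\sqrt\varepsilon)$, where $\varepsilon>0$ is so small that $5\sqrt\varepsilon<\sigma$ and $(1+\varepsilon)^2x^2\le(1+\kappa)x_n^2$. Choose $K\ge\varepsilon^{-1/2}$ such that $1-\Phi(z)\ge4e^{-(1+\varepsilon)z^2/2}$ for all $z\ge K$. Take $N=2^J$ with $z:=x/\sqrt N\in[K,2K]$, and set
\[
m=\lfloor(1-\varepsilon)n/N\rfloor,\qquad y=\sigma z\sqrt m,\qquad s=(1+\varepsilon)z^2/2 .
\]
Then $m\to\infty$. By Newman's central limit theorem \cite{Newman}, $S_m/(\sigma\sqrt m)$ converges in law to $\zeta$. Hence $\PP(S_m\ge y)\ge3e^{-s}$ for large $n$.

Since $G$ is nondecreasing, $G(v)/v\le\frac{1+\varepsilon}{\varepsilon}\int_v^{(1+\varepsilon)v}G(w)w^{-2}dw$. Summing over $v=2^js$ gives
\[
\sum_{j=1}^J2^{J-j}G(2^js)\le Ns\,\frac{1+\varepsilon}{\varepsilon}\int_1^{(1+\varepsilon)Ns}\frac{G(w)}{w^2}\,dw=o(n),
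\]
because $Ns=(1+\varepsilon)x^2/2$. So Proposition \ref{low} applies for large $n$. As $(1-2\varepsilon)n\le Nm\le n$, the level in (\ref{kolm}) equals
\[
x\sqrt{Nm}\,(\sigma-1/z)-x\sqrt{(1+\varepsilon)(n-Nm)}\ \ge\ (\sigma-5\sqrt\varepsilon)\,x\sqrt n=\sigma x_n\sqrt n .
\]
Thus $\PP(S_n\ge\sigma x_n\sqrt n)\ge e^{-(1+\varepsilon)x^2/2}$. Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\subsection{Optimality of the moderate deviation zone}

A second use of Lemma \ref{feed} shows that the tails can be lighter than Gaussian as soon as $e^{-x_n^2/2}$ falls below the covariance bound on the logarithmic scale.

\begin{proposition}\label{sharp}
Let $\ell(n)\ge0$ be nondecreasing and unbounded. Let $x_n\to\infty$ satisfy $x_n=o(\sqrt n)$ and $\limsup x_n^2/\ell(n)>2$. Then there is a bounded, centered, stationary NA sequence with $\sigma>0$ and $u(n)\le e^{-\ell(n)}$ for all $n$, such that
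\[
\liminf_{n\to\infty}\frac1{x_n^2}\ln\PP(S_n\ge\sigma x_n\sqrt n)<-\frac12 .
\]
\end{proposition}

\begin{remark}
We compare this with Remark \ref{cases}.
\begin{itemize}
\item[1.] The constants $2$ and $2\beta$ in the first case cannot be increased.
\item[2.] Fix $0<\gamma<1$ and $x_n\to\infty$ with $x_n=o(\sqrt n)$. Then (\ref{md}) holds for all sequences with $\sigma>0$ and $u(n)=O(e^{-cn^\gamma})$ for some $c>0$ if and only if $x_n^2=o(n^\gamma)$.
\item[3.] Taking $\ell(n)=\inf_{k\ge n}x_k^2/3$ shows that (\ref{md}) can fail however slowly $x_n$ grows. Unlike the central limit theorem and the law of the iterated logarithm, it does not follow from negative association alone.
\item[4.] We do not know whether the factor $\ln n$ in the third case can be removed.
\end{itemize}
\end{remark}

\begin{proof}
Choose $\kappa\in(0,1/2)$ such that $(1-\kappa)^4x_n^2\ge2\ell(n)$ along a subsequence $n_k$. Put $\eta=\kappa^2/256$, $\varepsilon=\eta/16$ and
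\[
\theta_k=\frac{x_{n_k}}{\sqrt{n_k}},\qquad t_k=\lceil(1-\kappa)n_k\rceil,\qquad c_k=(1-\kappa)\theta_k,\qquad p_k=e^{-t_kc_k^2/2}.
\]
Then $\theta_k\to0$, and $p_k\le\exp\{-(1-\kappa)^3x_{n_k}^2/2\}$ gives $p_ke^{\ell(t_k)}\to0$. After passing to a further subsequence, we may assume that $t_k$ is increasing and that
\begin{equation}\label{thin}
\theta_k\le1,\qquad\theta_k^2t_{k-1}\to0,\qquad\sum_k\big(p_ke^{\ell(t_k)}\big)^{1/2}\le\varepsilon .
\end{equation}
Let $g(z)=\max\{-M,\min\{z,M\}\}$, where $M$ is so large that $\|g(\zeta)-\zeta\|_2\le\varepsilon$ and $\PP(|\zeta|>M-1)\le\varepsilon$. Define
\[
H_{k,i}=\min\{(A_{t_k}U_i-c_k)^+,\theta_k\},\qquad Y_{0,i}=g(U_i),\qquad Y_{k,i}=g\big(U_i-\max_{l\le k}H_{l,i}\big).
\]
Let $Y_i=\lim_kY_{k,i}$ and $X_i=Y_i-\E Y_i$. Since
\[
U_i-H_{k,i}=\max\big\{\min(U_i,\,U_i-A_{t_k}U_i+c_k),\ U_i-\theta_k\big\},
\]
Lemma \ref{feed} shows that $\{X_i\}$ is stationary and NA. For $z\ge0$, both $\PP(\zeta>z)$ and $\E((\zeta-z)^+)^2$ are at most $e^{-z^2/2}$. Hence
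\begin{equation}\label{Hsmall}
\PP(A_{t_k}U_i>c_k)\le p_k,\qquad\E H_{k,i}^2\le p_k/t_k .
\end{equation}

\medskip
\emph{Step 1. Covariances.} The variable $Y_{k,0}$ depends only on $\{U_i,i\le0\}$, and its gradient has $\ell^1$-norm at most $2$. For $j\ge1$ and $i\le0$, almost everywhere,
\[
\Big|\frac{\partial Y_{k,j}}{\partial U_i}\Big|\le\sum_{l:\,t_l\ge j}\frac1{t_l}\ind_{\{A_{t_l}U_j>c_l\}}.
\]
Apply (\ref{gauss}) and let $k\to\infty$. This gives $r(j)\le2\sum_{t_l\ge j}p_l/t_l$. By (\ref{thin}),
\[
u(n)\le2\sum_{l:\,t_l\ge n}p_l\le2\varepsilon e^{-\ell(n)}.
\]
Also $\|Y_0-U_0\|_2\le2\varepsilon$, by (\ref{thin}) and (\ref{Hsmall}). So $\sigma^2\ge(1-2\varepsilon)^2-4\varepsilon$, and hence $\sigma\ge1-8\varepsilon$.

\medskip
\emph{Step 2. Reduction to one window.} From now on $k$ is large, and we write $n=n_k$, $t=t_k$, $\theta=\theta_k$ and $x=x_{n_k}$, so that $x^2=n\theta^2$. Put $D_{l,i}=Y_{l-1,i}-Y_{l,i}$. This is a function of $U_{i-t_l},\dots,U_i$, and $0\le D_{l,i}\le H_{l,i}$. We have
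\[
S_n=\sum_{i=1}^n(U_i-D_{k,i})+n\E D_{k,0}+E_1+E_2,
\]
where
\[
E_1=\sum_{i=1}^n(g(U_i)-U_i),\qquad E_2=-\sum_{l\ne k}\sum_{i=1}^n(D_{l,i}-\E D_{l,i}).
\]

For small $\lambda>0$, Taylor's formula gives $\ln\E e^{\lambda E_1}\le n\varepsilon^2\lambda^2$. A nonnegative variable $D$ satisfies $\ln\E e^{-\lambda(D-\E D)}\le\lambda^2\E D^2/2$. So by (\ref{holder}) and (\ref{Hsmall}),
\[
\ln\E\exp\Big\{-\lambda\sum_{i=1}^n(D_{l,i}-\E D_{l,i})\Big\}\le\frac{t_l+1}{2}\,n\lambda^2\,\E D_{l,0}^2\le n\lambda^2p_l .
\]
H\"older's inequality, with weights proportional to $\sqrt{p_l}$, now gives $\ln\E e^{\lambda E_2}\le n\varepsilon^2\lambda^2$. Taking $\lambda=\theta/\varepsilon$, we obtain
\[
\PP(E_j\ge2\varepsilon n\theta)\le e^{-x^2},\qquad j=1,2 .
\]

Let $B_i$ be the indicator of the event that $|U_i|>M-1$ or that $H_{l,i}>0$ for some $l<k$. If $B_i=0$, then $D_{k,i}=H_{k,i}$. Hence $D_{k,i}\ge H_{k,i}-\theta B_i$ in all cases. Since $\E B_i\le2\varepsilon$, inequality (\ref{holder}), Hoeffding's lemma and (\ref{thin}) give
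\[
\PP\Big(\sum_{i=1}^nB_i\ge3\varepsilon n\Big)\le\exp\Big\{-\frac{2\varepsilon^2n}{t_{k-1}+1}\Big\}\le e^{-x^2}.
\]
Finally, $\E D_{k,0}\le\theta p_k\le\varepsilon\theta$. Put $Q=\sum_{i=1}^n(U_i-H_{k,i})$. We have shown that $S_n\le Q+8\varepsilon n\theta$ outside an event of probability at most $3e^{-x^2}$. As $\sigma\ge1-8\varepsilon$ and $\eta=16\varepsilon$,
\begin{equation}\label{red}
\PP(S_n\ge\sigma x\sqrt n)\le\PP\big(Q\ge(1-\eta)n\theta\big)+3e^{-x^2}.
\end{equation}

\medskip
\emph{Step 3. The Gaussian estimate.} Let
\[
\bar U=\frac1n\sum_{i=1}^nU_i,\qquad\Xi=\max_{0\le j\le n}\Big|\sum_{i=1}^jU_i-j\bar U\Big| .
\]
These two variables are independent. The bound for the maximum of a Brownian bridge gives $\PP(\Xi\ge y)\le2e^{-2y^2/n}$.

Suppose that $Q\ge(1-\eta)n\theta$. Then $\bar U\ge(1-\eta)\theta$. If moreover $\Xi\le\kappa t\theta/8$, then for $t<i\le n$,
\[
A_tU_i\ge\bar U-2\Xi/t\ge(1-\eta-\kappa/4)\theta,
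\]
so that $H_{k,i}\ge\kappa\theta/2$. There are at least $\kappa n/2$ such indices. Therefore
\[
\bar U\ge Q/n+\kappa^2\theta/4\ge(1+\eta)\theta .
\]
Using $t\ge n/2$ and $\kappa^2/128=2\eta$, we conclude that
\[
\PP\big(Q\ge(1-\eta)n\theta\big)\le e^{-(1+\eta)^2x^2/2}+2e^{-(1-\eta)^2x^2/2}\,e^{-\kappa^2x^2/128}\le3e^{-(1/2+\eta)x^2}.
\]
Together with (\ref{red}), this proves the proposition.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGT} N. H. Bingham, C. M. Goldie, J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{Bryc} W. Bryc. On large deviations for uniformly strong mixing sequences. \emph{Stochastic Process. Appl.} 41 (1992), 191--202.

\bibitem{BD} W. Bryc, A. Dembo. Large deviations and strong mixing. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32 (1996), 549--569.

\bibitem{BS} A. Bulinski, A. Shashkin. \emph{Limit Theorems for Associated Random Fields and Related Systems}. World Scientific, 2007.

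\bibitem{DZ} A. Dembo, O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{Freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975), 100--118.

\bibitem{HO} C. Henriques, P. E. Oliveira. Large deviations for the empirical mean of associated random variables. \emph{Statist. Probab. Lett.} 78 (2008), 594--598.

\bibitem{Jirak} M. Jirak. Optimal Cram\'er-type moderate deviation principles, optimal transport and weak dependence. arXiv:2612.02925, 2026.

\bibitem{JPP} K. Joag-Dev, M. D. Perlman, L. D. Pitt. Association of normal random variables and Slepian's inequality. \emph{Ann. Probab.} 11 (1983), 451--455.

\bibitem{JP} K. Joag-Dev, F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11 (1983), 286--295.

\bibitem{LS} J. L. Lebowitz, R. H. Schonmann. Pseudo-free energies and large deviations for non Gibbsian FKG measures. \emph{Probab. Theory Related Fields} 77 (1988), 49--64.

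\bibitem{Matula} P. Matu\l a. A note on the almost sure convergence of sums of negatively dependent random variables. \emph{Statist. Probab. Lett.} 15 (1992), 209--213.

\bibitem{MPR} F. Merlev\`ede, M. Peligrad, E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, IMS Collections 5 (2009), 273--292.

\bibitem{Newman} C. M. Newman. Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes Monogr. Ser. 5 (1984), 127--140.

\bibitem{OP} S. Orey, S. Pelikan. Large deviation principles for stationary processes. \emph{Ann. Probab.} 16 (1988), 1481--1495.

\bibitem{Shao} Q. M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{J. Theoret. Probab.} 13 (2000), 343--356.

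\bibitem{ShaoSu} Q. M. Shao, C. Su. The law of the iterated logarithm for negatively associated random variables. \emph{Stochastic Process. Appl.} 83 (1999), 139--148.

\bibitem{Sree} M. Sreehari. Order of approximation in the central limit theorem for associated random variables and a moderate deviation result. arXiv:1709.05821, 2017.

\bibitem{Tsi} B. Tsirelson. Moderate deviations on different scales: no relations. arXiv:1207.4865, 2012.

\bibitem{Zhang} W. C. Zhang. Some deviation inequalities for sums of negatively associated random variables. arXiv:2005.01949, 2020.

\end{thebibliography}

\end{document}
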